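# Minimum Spanning Trees with a Fixed Number of Links at a Movable Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ distinct points of $\mathbb R^d$, with $d\ge2$ fixed, be the nodes of a connected graph with arbitrary edge weights. A further node may be placed anywhere and linked to any of them at Euclidean cost. We count the sets of at most $K$ links that are uniquely optimal, for some position of this node, among spanning trees with that number of links. There are $O(n^dK\log^c n)$ such sets, where $c$ depends only on $d$, and for $d<K\le n$ there can be $\Omega(n^dK)$. For bounded $K$ we obtain $O(n^d\log^{4d+2}n)$, which for $d\ge3$ improves the bound of Aronov, Bern and Eppstein on the number of minimal 1-Steiner trees.

## 1. Introduction

Glover and Klingman [6] studied the problem $P(K)$ of finding a minimum weight spanning tree in which node 0 has order $K$, that is, exactly $K$ incident edges or *links*. In their application node 0 is a computer installation, and the number of links is dictated by the transmission load. They showed that a single exchange leads from an optimal tree of one order to an optimal tree of the next. Gabow and Tarjan [4] and Gusfield [7] treated the problem for matroids.

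In this work the installation has already been sited. Its location has been studied for trees with no order constraint, as the 1-Steiner tree problem. Adding a point to $n$ points in the plane can produce $\Theta(n^2)$ different Euclidean minimum spanning trees [5, 10]. In $\mathbb R^d$, Aronov, Bern and Eppstein [1] proved the bound $O(n^d\log^{2d^2-d}n)$. These arguments rest on the fact that two links meet at an angle of at least $60^\circ$, which fails once the order is prescribed. Another special case arises when all edges among the fixed nodes have equal weight. The links then go to the $K$ nearest nodes, and the possibilities are described by higher-order Voronoi diagrams [3, 9].

We ask the question that contains both cases: *as node 0 moves through space, how many different sets of links are optimal for $P(1),\dots,P(K)$?* The best location for any of these problems minimizes the sum of the distances to one of these sets. The usual argument for parametric spanning trees, which counts the outcomes of all comparisons between weights (see [8]), gives $O(n^{2d+2})$.

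Our principal results are an upper and a lower bound. For fixed $d\ge2$, Euclidean link weights and arbitrary weights elsewhere, the number of uniquely optimal sets is at most $n^dK$ times a power of $\log n$. For $d<K\le n$ it can be $\Omega(n^dK)$, even if all weights are Euclidean. The concluding section lowers the exponent $2d^2-d$ of [1] to $4d+2$ for $d\ge3$. It also shows that a single order can have more than quadratically many optimal sets in the plane.

Several familiar devices are used: the tree of Kruskal's merges, as in [2, 10], its heavy path decomposition [11], and random sampling [3]. Counting the cells of an overlay of convex subdivisions by their extreme points is also known; compare [1, 13]. Two difficulties remain. The regions that arise here are not convex, and they are bounded by quadratically many different surfaces. Section 3 deals with the first difficulty and the labeling procedure of Section 4 with the second.

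## 2. Notation and Results

Throughout, $d\ge2$ is fixed, $D=d+1$, and logarithms are to base 2. Implied constants depend only on $d$ unless stated otherwise.

Let $G$ be a connected graph with real edge weights on $V=\{1,\dots,n\}$, $n\ge2$. Node $i$ lies at $p_i\in\mathbb R^d$, and these points are distinct. Node 0 lies at $q$, and the link $(0,i)$ has weight $c_i=|q-p_i|$. The *link set* of a spanning tree is the set of neighbors of node 0. A set $R$ is **essential** if, for some $q$, every optimal tree for $P(|R|)$ has link set $R$. The same then holds for all locations near $q$. Uniqueness must be required, since ties can make every $K$-set optimal at one location.

Call $q$ *regular* if it differs from every $p_i$ and, for $i\ne j$, the number $c_i-c_j$ is neither zero nor a difference of two edge weights of $G$. Regular locations are dense because $d\ge2$. The pair $(q,\lambda)$ is *regular* if, in addition, no $c_i-\lambda$ is an edge weight of $G$.

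Let $b(i,j)$ be the minimum, over paths from $i$ to $j$ in $G$, of the largest weight on the path. The *threshold* of node $i$ is
$$\theta_i=c_i-\min\{b(i,j):c_j<c_i\},$$
with $\theta_i=-\infty$ for the node nearest to $q$. Put $R(q,\lambda)=\{i:\theta_i<\lambda\}$. The first lemma is a Lagrangian form of the dual theorem of [6]; see also [4, 7].

**Lemma 1.** *At a regular location the thresholds are distinct, and every optimal tree for $P(k)$ links node 0 to the $k$ nodes of least threshold. Hence the essential sets are exactly the sets $R(q,\lambda)$ with $(q,\lambda)$ regular.*

*Proof.* Distinctness follows from regularity. Choose a regular pair $(q,\lambda)$ with $|R(q,\lambda)|=k$, and subtract $\lambda$ from every link weight. Link $(0,i)$ now differs in weight from all other edges. It lies in no minimum spanning tree if a path of lighter edges joins its ends, and in all of them otherwise. Such a path exists exactly when some $j$ has $c_j<c_i$ and $b(i,j)<c_i-\lambda$. Thus every minimum spanning tree has link set $R(q,\lambda)$. All trees of order $k$ were shifted by the same amount, so these minimum spanning trees are the optimal trees for $P(k)$. ∎

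By continuity, at every location and for every order some optimal tree has an essential link set.

Apply Kruskal's algorithm to $G$, and call every component that appears a *cluster*. A cluster $C$ with more than one node is formed from two clusters $A(C)$ and $B(C)$ by an edge of weight $h(C)$. We name them so that $|B(C)|\le|A(C)|$. Each node then lies in at most $\log n$ of the sets $B(C)$. The function $h$ is nondecreasing under inclusion, and $b(i,j)=h(C)$ for the smallest cluster containing $i$ and $j$.

A *chain* is a maximal sequence $C_1\subset\dots\subset C_t$ of nonsingleton clusters with $A(C_{j+1})=C_j$. Its *top* $C_t$ is $V$ or one of the sets $B(C)$. For regular $(q,\lambda)$, let $\nu(X)$ be the node of $X$ nearest to $q$, and let $c(X)$ be its distance. Call $C$ *marked* if $c(B(C))<\lambda+h(C)$.

**Lemma 2.** *For regular $(q,\lambda)$, the set $R=R(q,\lambda)$ consists of*

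1. *the node $\nu(V)$;*
2. *the nodes $\nu(B(C))$ with $C$ marked;*
3. *the nodes $\nu(A(C))$ for which $C$ is the smallest marked cluster on its chain and $c(A(C))<\lambda+h(C)$.*

*In particular, at most $|R|\log n$ clusters are marked.*

*Proof.* Given $i$, let $X$ be the largest cluster with $\nu(X)=i$. Then $i\in R$ if and only if $X=V$ or $c_i<\lambda+h(C)$, where $C$ is the next larger cluster. Since $h$ is monotone, all the listed nodes lie in $R$.

Conversely, let $i\in R$ and $X\ne V$. If $X=B(C)$, case 2 applies. If $X=A(C)$, then $B(C)$ contains a node nearer than $i$, so $C$ is marked. Let $C'$ be the smallest marked cluster on its chain. Either $C'=C$ or $B(C')\subseteq X$, and in both cases $c_i<\lambda+h(C')$.

Now $X$ is the union of $A(C')$ and the sets $B(C'')$ with $C'\subseteq C''\subsetneq C$, and $i$ is nearest in whichever of these contains it. This gives case 3 or case 2. The last assertion follows from case 2. ∎

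To count the sets in Lemma 2 we use the following terms. An **entry** is a function of $z=(q,\lambda)\in\mathbb R^D$ of the form
$$F_a(z)=|q-p_a|^2+\varepsilon_a,\qquad p_a\in\mathbb R^d,\quad\varepsilon_a\ge0.$$
A **contest** is a nonempty finite set of entries, possibly with one further member, the **cap** $\max(\lambda+h,0)^2$ of *height* $h$. Members of different contests are regarded as distinct. A *winner* at $z$ is any member of least value. A contest is *marked* at $z$ if it has a cap and some entry is a winner.

A **program** is a family of contests, called *primary*, together with a rule. Given one member of each primary contest, the rule returns at most $L$ further contests of two members each, called **tests**. It returns none unless an entry was chosen in at least one capped contest.

Suppose several programs are given. If at $z$ each primary contest has a single winner, and so does each test returned for these winners, the list of all the winners is the *outcome* at $z$.

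**Lemma 3.** *Let the primary contests have $N$ entries in all, and let $K,L\ge1$. The number of outcomes with at most $K$ marked primary contests is $O\big(N^dK(L\log 2N)^{c'}\big)$, where $c'$ depends only on $d$.*

The total number of tests that the rules might return does not enter this bound. The proof occupies Sections 3 and 4.

**Theorem 1 (Upper Bound).** *There are $O(n^dK\log^c n)$ essential sets of size at most $K$, where $c$ depends only on $d$.*

*Proof.* Number the nodes so that every cluster is an interval, and call the dyadic intervals contained in $V$ *blocks*. Every cluster is a disjoint union of $O(\log n)$ blocks, and every node lies in $O(\log n)$ blocks. Represent node $i$, wherever it is used, by an entry $|q-p_i|^2$.

Form one program for each chain. It has a contest on $B(C)$, with a cap of height $h(C)$, for each $C$ on the chain. It also has an uncapped contest on each block contained in the top of the chain. Its rule takes the smallest marked $C$, if there is one, and divides $A(C)$ into $O(\log n)$ blocks. It tests the winners of these blocks against one another and against a cap of height $h(C)$. One additional program consists of an uncapped contest on $V$.

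Each node lies in at most $1+\log n$ tops, so $N=O(n\log^2n)$. Also $L=O(\log^2n)$. At a regular pair the outcome is defined, and by Lemma 2 it determines $R(q,\lambda)$. If this set has at most $K$ nodes, at most $K\log n$ primary contests are marked. Lemmas 1 and 3 give the result. ∎

**Theorem 2 (Lower Bound).** *For $d<K\le n$ there are instances with $\Omega(n^dK)$ essential sets of size at most $K$, in which $G$ is complete and has Euclidean weights.*

*Proof.* Let $m=\lfloor n/D\rfloor$ and let $\eta>0$ be small. Let $e_1,\dots,e_d$ be the unit vectors, with $e_{d+1}=e_1$. For $s=1,\dots,d$ take the group
$$X_s=\{e_s+a\eta e_{s+1}:a=1,\dots,m\}.$$
The remaining nodes, at least $m$ in number, form a group $Z$ within distance $\eta$ of $-(1,\dots,1)/(2\sqrt d)$. Different groups are more than $1.1$ apart.

Choose a regular $q$ very near $\eta(a_1,\dots,a_d)$, where $a_s\in\{1,\dots,m\}$. In this way all $m^d$ combinations of nearest nodes of $X_1,\dots,X_d$ occur. The nearest node of each of the $d+1$ groups has a negative threshold. As $\eta\to0$, the other thresholds tend to $1/2$ in $Z$ and to $1$ in each $X_s$.

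For $d<k\le d+m$, the optimal link set therefore meets each $X_s$ in its nearest node alone. This gives $m^d\min(K-d,m)$ essential sets. ∎

## 3. Critical Points

We begin the proof of Lemma 3. Fix one point for each outcome to be counted.

Add a *frame* of $2d+1$ contests that belong to no program. Of these, $2d$ compare the distance to the origin with the distance to a far point $\pm Me_s$. The last has one entry and a cap of height $-M$. For large $M$, the origin entries and this cap are the sole winners at all the fixed points. Call a point *framed* if they are winners there. On framed points $q$ is bounded and $\lambda$ is bounded above.

Regard every test that any rule might return as a separate contest. Increase all the $\varepsilon_a$ by small independent amounts, without changing the outcomes at the fixed points. Then every $\varepsilon_a$ is positive, and we may assume the following.

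> **(G)** At any point, group the members of each contest by value, and subtract one member of each group from the others. The resulting differences, over all contests together, have linearly independent gradients. In particular there are at most $D$ of them.

Indeed, a group contains at most one cap, so the $\varepsilon_a$ shift the differences independently. A cap is smooth wherever it equals an entry. Sard's theorem now applies to each of the finitely many possible groupings.

For an entry $a$ of a capped contest, let $h_a$ be the height of the cap and put $G_a=F_a-(\lambda+h_a)^2$. All the functions $F_a-F_b$ and $G_a-G_b$ are affine. Choose $u\in\mathbb R^d$ so that any subspace spanned by gradients of these affine functions that contains $(u,0)$ contains all of $\mathbb R^d\times\{0\}$. This excludes only finitely many proper subspaces of $\mathbb R^d$.

A *restriction* of a contest keeps a nonempty subset of its entries, and its cap if it has one. A *collection* consists of the frame and at most one restriction of each other contest. If a contest of the collection has several winners at $z$, their set $T$ is a **tie** of *rank* $|T|-1$. The tie is *capped* if it contains the cap. By (G), the ranks sum to at most $D$.

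The point $z$ is **critical** for the collection if some tie is capped and $(u,0)$ lies in the span of the gradients of the differences within ties.

**Lemma 4.** *Given a collection and a framed point $y$, there is a critical point at which every winner at $y$ is still a winner.*

*Proof.* The set $Z$ of points at which these members win is closed and consists of framed points. For very negative $\lambda$ all caps vanish, so there membership in $Z$ does not depend on $\lambda$. We can therefore minimize $u\cdot q$ over $Z$ and, subject to this, maximize $\lambda$. Let $z$ be the result.

Near $z$, the points at which all its ties persist form a manifold contained in $Z$. The Lagrange multiplier rule gives the span condition. If no tie were capped, $\lambda$ could be increased. ∎

We call the passage from $y$ to such a point a *descent*. The next lemma takes the place of convexity.

**Lemma 5.** *Let $z=(q,\lambda)$ be critical, and let $E$ be the set of entries in its capped ties. There are a sign $\pm$ and a set $P$ of tied entries, omitting at least one entry of $E$ and one of each uncapped tie, with the following property. Suppose that at $z'=(q',\lambda')$:*

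- *(a) for each uncapped tie $T$ of $z$, the entries of $P\cap T$ have least value in $T$;*
- *(b) each entry of $E$ is at least as large as its cap, with equality for entries of $P$.*

*Then $\pm u\cdot q'>\pm u\cdot q$ unless $q'=q$. Moreover $|P|\le d$.*

*Proof.* By criticality, $z$ is a stationary point of a function
$$\Lambda(z')=\pm u\cdot q'+\sum_{a\in E}\alpha_aG_a(z')+\sum_T\sum_{a\in T}\mu_aF_a(z'),$$
where $T$ runs over the uncapped ties and the $\mu_a$ sum to zero on each $T$. Negating $\Lambda$ if necessary, assume that $\sigma=\sum\alpha_a\ge0$. Since $\Lambda$ is quadratic,
$$\Lambda(z')=\pm u\cdot q+\sigma\big(|q'-q|^2-(\lambda'-\lambda)^2\big).\tag{1}$$

Let $P$ consist of the entries with positive coefficient. Stationarity in $\lambda$ gives $\sum\alpha_a(\lambda+h_a)=0$, and $\lambda+h_a>0$ on $E$. Thus the $\alpha_a$ either all vanish or take both signs. The same holds for the $\mu_a$ on each $T$. So $P$ omits entries as stated, and $|P|\le D-1$.

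Suppose that $P\cap E$ contains an entry $a$. Then both $z$ and $z'$ satisfy $\lambda+h_a=\sqrt{F_a}$. As $\varepsilon_a>0$, this implies
$$|\lambda'-\lambda|<|q'-q|\quad\text{unless }z'=z.\tag{2}$$
We claim that $G_b(z')\ge0$ for every $b\in E$. If $\lambda'+h_b\ge0$, this is (b). Otherwise, note that $\sqrt{F_a}$ is the distance from $(q,0)$ to $\hat p_a=(p_a,\sqrt{\varepsilon_a})$. At $z$ the triangle inequality gives $h_a-h_b\le|\hat p_a-\hat p_b|$. At $z'$ it then gives
$$0<-(\lambda'+h_b)=h_a-h_b-\sqrt{F_a(z')}\le\sqrt{F_b(z')},$$
which proves the claim. Hence $\sum\alpha_aG_a(z')\le0$. If instead $P\cap E$ is empty, this sum and $\sigma$ are both zero.

By (a), each sum $\sum_{a\in T}\mu_aF_a(z')$ is also at most zero. With (1) and (2) we obtain
$$\pm u\cdot q'\ \ge\ \Lambda(z')\ \ge\ \pm u\cdot q.$$

Suppose equality holds throughout. If $\sigma>0$, then (2) gives $q'=q$. Let $\sigma=0$. Equality forces $G_a(z')=0$ whenever $\alpha_a\ne0$, and it forces the entries of each $T$ with $\mu_a\neq0$ to have a common value at $z'$. Stationarity now expresses $(u,0)$ through gradients of affine functions $G_a-G_b$ and $F_a-F_b$ that vanish at both $z$ and $z'$. By the choice of $u$, again $q'=q$. ∎

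Since $z$ itself satisfies (a) and (b), its ties, the set $P$ and the sign determine $q$. Any capped tie then determines $\lambda$.

**Lemma 6.** *For $\delta\ge2$, a collection with $m$ entries has $O(m^d\delta^D)$ critical points at which at most $\delta$ contests are marked.*

*Proof.* Select each capped contest independently with probability $1/\delta$. Say that a critical point $z$ is *exposed* if, among the contests marked at $z$, exactly those with a capped tie are selected. Each point to be counted is exposed with probability at least $\delta^{-D}/4$.

For an exposed $z$, take $P$ and the sign from Lemma 5, and consider three conditions:

- the cap wins in every selected contest;
- each entry of $P$ in a selected contest equals its cap;
- each other entry of $P$ is least among the entries of its contest.

These hold at $z$ and imply (a) and (b). So the selection, $P$ and the sign determine $q$. Then $\lambda$ is the largest value for which the cap wins in every selected contest. At most $2(m+1)^d$ points are therefore exposed, and the lemma follows on taking expectations. ∎

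For each outcome to be counted, form the collection of the frame, all primary contests and the tests of that outcome. Descend from its fixed point to a critical point $v$. The winners listed in the outcome are winners at $v$, so by (G) at most $4^D$ outcomes lead to the same $v$. It suffices to count these *starting points*. We keep one outcome, with its collection, for each.

A contest that is marked at $v$ but not at the fixed point has a capped tie, so at most $K+D$ primary contests are marked at $v$. We may suppose $K\le N$. After increasing $K$ by a constant factor, we may thus assume that $K=2^\kappa=O(N)$ and that at most $K$ primary contests are marked at each starting point.

## 4. Labeling Procedure

Lemma 6 cannot be applied to all the tests at once, because there are too many. Instead we lead each starting point to a critical point of a collection that has about $N/K$ entries and no tests. Up to logarithmic factors, there will be $K^D$ possible routes and $(N/K)^d$ end points for each, and the route can be retraced from its end.

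Put $\ell=\log 2N$. Write $|X|$ for the number of entries of a contest $X$, and $|\pi|$ for the number of entries in the primary contests of a program $\pi$. Let
$$t_X=\min\big(\kappa,\lfloor\log(N/|X|)\rfloor\big).$$

**Labeling Rule.** For each $t=0,\dots,\kappa$ and each program with $|\pi|\le N2^{-t}$, give every primary entry of $\pi$ a *$t$-label* of $\kappa$ bits. All choices below are uniform and independent.

1. Choose the first $t$ bits once for the whole program.
2. Choose bits $t+1,\dots,t_X$ once for each of its primary contests $X$. (Note that $t_X\ge t$.)
3. Choose the remaining bits separately for each entry.

For a string $s$ with $t\le|s|\le\kappa$, the **class** $[t,s]$ of *length* $|s|$ consists of the entries whose $t$-label begins with $s$. If $|s|=t$, the class is a union of whole programs and is called a **bundle**. The class *splits* $X$ if it meets $X$ and $t_X<|s|$. A class that meets $X$ without splitting it contains all the entries of $X$.

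Given a starting point $v$, call a program *active* if one of its primary contests or tests has a tie at $v$. At most $D$ programs are active. The *level* of an active program $\pi$ is the largest $t\le\kappa$ such that $|\pi|\le N2^{-t}$ and at most $K2^{-t}$ of its primary contests are marked at $v$. *Its bundle* is the bundle $[t,s]$ that contains it.

A program that returns a test has a marked primary contest. Hence, even if $t=\kappa$, an active program of level $t$ with a tied test satisfies
$$|\pi|>N2^{-t-1}\quad\text{or}\quad\text{more than }K2^{-t-1}\text{ of its primary contests are marked at }v.\tag{3}$$

**Lemma 7.** *The labels can be chosen so that (i)–(iii) hold, and (iv) holds for at least half of the starting points $v$.*

- *(i) Every bundle of length $t$ has $O(\ell N2^{-t})$ entries.*
- *(ii) Every class splits $O(\ell)$ contests.*
- *(iii) Every class of length $\kappa$ has $O(\ell N/K)$ entries.*
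- *(iv) The bundle $[t,s]$ of each active program contains $O(K2^{-t})$ contests marked at $v$. Each class $[t,s']$ of length $\kappa$ with $s'$ extending $s$ meets $O(\ell)$ of them.*

*Proof.* There are $O(N\ell)$ classes. By Chernoff's bound, a sum of independent variables in $[0,a]$ with mean $\mu$ is $O(\mu+a\ell)$, with a failure probability small enough for a union bound over all classes. We reveal the bits in the order of the rule.

The size of a bundle has mean at most $N2^{-t}$, and each program contributes at most $N2^{-t}$. This gives (i).

Now fix a class $[t,s]$ and the bundle in which it lies. A contest $X$ of this bundle has its common bits in agreement with $s$ with probability $2^{t-t_X}$, provided $t_X\le|s|$. If $t_X<|s|$, this probability is at most $2^{t+1}|X|/N$. These bounds sum to $O(\ell)$ by (i), which gives (ii).

Let $|s|=\kappa$. Given the common bits, an agreeing contest contributes $|X|2^{t_X-\kappa}\le N/K$ entries in expectation. By (i), the sum of these conditional expectations has mean $O(\ell N/K)$. Applying Chernoff's bound to this sum, and then to the individual bits, gives (iii).

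Finally fix $v$. An active program of level $t$ has at most $K2^{-t}$ marked contests. The other programs add at most $K2^{-t}$ to its bundle in expectation. By Markov's inequality, with probability at least $3/4$ they add at most $4DK2^{-t}$ for every active program. A class of length $\kappa$ in such a bundle then contains, in expectation, $O(1)$ marked contests with $t_X=\kappa$, and hence $O(\ell)$ by Chernoff's bound. The other contests it meets are covered by (ii).

Thus (i)–(iv) hold together with probability at least $1/2$ for each $v$, and the lemma follows by averaging. ∎

Fix such labels, and consider only starting points that satisfy (iv). The procedure below maintains a list of classes and a set of *waiting* programs. These define the *current collection*, which consists of:

- the frame;
- the primary contests that meet the union of the listed classes, restricted to that union;
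- those tests of the waiting programs that are tied at $v$.

The procedure also maintains a point that is critical for the current collection.

**Reduction Procedure.** Initially all active programs wait, the list consists of their bundles, and the point is $v$. It is critical because all its ties are retained. Let $\tau_1<\dots<\tau_r=\kappa$ be the distinct numbers among $\kappa$ and the levels of the active programs. For $j=1,\dots,r$:

1. *Release.* The programs of level $\tau_j$ stop waiting. Descend in the new collection.
2. *Refine* (if $j<r$). Apply Lemma 5 at the current point. Call an entry of $E\cup P$ *chosen* if it belongs neither to the frame nor to a waiting program. For each chosen entry that lies in a listed class of length $\tau_j$, take one such class $[t,s]$ and list the class $[t,s']$ of length $\tau_{j+1}$ that contains the entry. Then delete all classes of length $\tau_j$, and descend in the new collection.

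The union of the listed classes only shrinks, and descent preserves winners. This has two consequences.

- A program's primary contests stay whole, and keep the winners they had at $v$, up to and including the step that releases it. In particular, every waiting program still has a tie.
- A restricted primary contest that is marked at the current point either was marked at $v$ or now has a capped tie. There are at most $D$ of the latter kind.

**Proof of Lemma 3.** The *record* of $v$ consists of the levels of its active programs and the successive lists. It determines the restrictions of the primary contests at every step. We count the records, then the final points, and then the ways to reverse a step.

*Records.* Let $w_j$ be the number of active programs of level greater than $\tau_j$. Each of them has a tie during refinement $j$. A tie of rank $\rho$ contains at most $\rho$ entries of $E\cup P$, so at most $D-w_j$ entries are chosen. The list therefore never has more than $D$ classes, and refinement $j$ has $O(2^{(\tau_{j+1}-\tau_j)(D-w_j)})$ possible results.

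The initial bundles are specified by a number of bits equal to the sum of the levels, which is at most
$$D\tau_1+\sum_{j<r}(\tau_{j+1}-\tau_j)w_j.$$
Together with the exponents from the refinements, this makes at most $D\kappa$. Allowing for the choice of levels, there are $O(\ell^DK^D)$ records.

*Final points.* The last collection has no tests, so the record determines it. All its classes have length $\kappa$, and by (iii) it has $O(\ell N/K)$ entries. By (iv) and the second consequence above, $O(\ell)$ of its contests are marked at the final point. Lemma 6 leaves $O((\ell N/K)^d\ell^D)$ final points for each record.

*Reversing a step.* Fix the record and the point $z'$ reached by a step. We show that there are $O((L\ell)^D)$ possibilities for the point $z$ before it. Say that a tie of $z$ *survives* if its members have equal values at $z'$. By (G), at most $2D$ members take part in equalities within contests at $z'$. There are thus $O(1)$ possibilities for the surviving ties and for the part of $P$ in them.

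In a release, every tie survives except perhaps those in the tests of released programs. Such a program $\pi$ lies in one of the recorded bundles, say of length $t$. By (i), this bundle contains $O(\ell)$ programs with more than $N2^{-t-1}$ entries. By (iv) and the second consequence, it contains $O(K2^{-t})$ contests marked at $z'$, and hence $O(1)$ programs with more than $K2^{-t-1}$ of them.

The contests of $\pi$ that were marked at $v$ are still marked at $z'$, so (3) leaves $O(\ell)$ possibilities for $\pi$. The winners to which its rule was applied are winners at $z'$, and can be chosen in at most $2^D$ ways. Each tied test therefore has $O(L\ell)$ possibilities. So the ties of $z$, the set $P$ and the sign have $O((L\ell)^D)$ possibilities, and they determine $z$.

In a refinement, all entries of $E\cup P$ are retained and are winners at $z'$. Thus all capped ties survive, as do the ties of the frame and of the waiting programs. An uncapped tie that is disjoint from $P$ imposes no condition in Lemma 5.

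Consider any other uncapped tie $T$, in a contest $X$. An entry of $P\cap T$ lies in a class of the new list. If that class does not split $X$, it contains $X$, and $T$ survives. Otherwise (ii) leaves $O(\ell)$ possibilities for $X$, and $P\cap T$ is one of $O(1)$ sets of winners of its new restriction at $z'$.

In the latter case we need not know $T$. We require instead that the entries of $P\cap T$ be least among the entries of the *old* restriction of $X$, which is known from the record. This requirement holds at $z$ and implies condition (a) for $T$. Lemma 5 now determines $q$, and a capped tie determines $\lambda$. There are $O(\ell^D)$ possibilities in all.

The procedure has at most $2D+1$ steps. The number of starting points is consequently
$$O\Big(\ell^DK^D\cdot(\ell N/K)^d\ell^D\cdot(L\ell)^{D(2D+1)}\Big).$$
Since $K^D(N/K)^d=N^dK$, this proves Lemma 3 and completes the proof of Theorem 1. ∎

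## 5. Bounded Orders and Single Orders

For bounded orders, Theorem 1 can be applied to very small subproblems, and this reduces the logarithmic factor.

**Corollary (Bounded Order).** *For fixed $d\ge2$ and fixed $K$, there are $O(n^d\log^{4d+2}n)$ essential sets of size at most $K$. The same bound holds for the number of trees that arise as the unique Euclidean minimum spanning tree of $n$ fixed points and one variable point in $\mathbb R^d$.*

*Proof.* Use no tests. Take the capped contests on the sets $B(C)$, one uncapped contest on each block, and one on $V$. These have $O(n\log n)$ entries. By Lemmas 4 and 6, they have $O(n^d\log^{2d+1}n)$ outcomes with at most $K\log n$ marked contests. By Lemma 2, each such outcome determines a set $U$ of $O(\log^2n)$ nodes that contains $R=R(q,\lambda)$.

Consider the problem on $U$ alone, with the complete graph and weights $b(i,j)$. Its function $b$ is unchanged. We claim that its link set at $(q,\lambda)$ is still $R$. Nodes of $R$ remain in the link set, since their thresholds cannot increase.

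For $i\in U\setminus R$, let $j$ be the node of $V$ nearest to $q$ among those with $b(i,j)<c_i-\lambda$. Then $c_j<c_i$. Also $j\in R$, because a nearer node $j'$ with $b(j,j')<c_j-\lambda$ would contradict the choice of $j$. Hence $j\in U$, and $i$ remains excluded.

Thus $R$ is essential for the problem on $U$. Theorem 1 leaves $O(\log^{2d}n\,(\log\log n)^c)$ possibilities for each outcome, which proves the first assertion.

In a Euclidean minimum spanning tree, the $60^\circ$ condition bounds the order of node 0 in terms of $d$. If the tree is unique, its link set is essential and determines the remaining edges. This proves the second assertion. ∎

In the plane, Theorem 1 allows about $n^2$ essential sets per order on average. A particular order can exceed this by more than any power of $\log n$. We use Tóth's theorem [12] that, for even $m$, there are $m$ points in the plane with $me^{\Omega(\sqrt{\log m})}$ subsets of size $m/2$ that can be cut off by a line.

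**Theorem 3 (Single Order).** *For $n$ divisible by 6, there are planar instances with Euclidean weights that have $n^2e^{\Omega(\sqrt{\log n})}$ essential sets of size $n/2+1$.*

*Proof.* Let $m=n/3$, and write Tóth's points as $(\beta_j,\alpha_j)$. After a perturbation and a scaling, the $\beta_j$ are distinct and $|\beta_j|\le1/10$. At least half of the subsets lie below their lines. Each of these consists of the indices of the $m/2$ least values of $\alpha_j-\beta_jy$, for some $y$. Fix one such $y$ for each.

Let $v_j=(-\sqrt{1-\beta_j^2},\beta_j)$, let $\gamma$ be the least distance between two of these unit vectors, and let $\eta>0$ be small. Place an *inner* node at $(1+\eta\alpha_j)v_j$ and an *outer* node at $(1+\eta\alpha_j+\gamma/4)v_j$. Place the remaining nodes at $(a\eta^2,3)$, for $a=1,\dots,m$.

Take a regular $q$ very near $(a\eta^2,\eta y)$. Nodes on different rays are more than $\gamma/2$ apart, so the thresholds are:

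- at most $1-\gamma/2+o(1)$ for each inner node;
- $1+\eta(\alpha_j-\beta_jy)+O(\eta^2)$ for the outer node $j$;
- less than $1/2$ for the node $(a\eta^2,3)$, and $3+o(1)$ for the others in its group.

The optimal link set of size $3m/2+1$ therefore consists of all inner nodes, the node $(a\eta^2,3)$, and the outer nodes of the subset belonging to $y$. The choices of $a$ and $y$ are independent, and the count follows. ∎

By the same construction, a bound $O(n^{2+\alpha})$ valid for every single order in the plane would imply the bound $O(n^{1+\alpha})$ for halving lines. We have no upper bound for a single large order beyond Theorem 1. We also leave open whether the logarithmic factors in that theorem can be removed, and whether the essential sets can be listed in time close to its bound.
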